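\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Auctions for Display Advertising with Insiders:\\ Worst-Case Guarantees Optimal up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser's value for a display impression depends on how well it matches his campaign, which he knows, and on the quality of the user, about which his rivals may know more. We ask what an auction can guarantee when the publisher does not know who knows what. In our model, values are a common quality times independent private match values. Signals are discrete but otherwise arbitrary, payments cannot depend on realized quality, and at least half of the expected quality survives capping at $L$ times its mean.

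We give a first-price auction with a discount, in which every bidder declares a randomized bid. It needs only a bid grid with enough range. Its welfare in every equilibrium is within a universal constant of the best guarantee for a publisher who knows $L$ and lower bounds on the match value distributions, even if she is then told the information structure and picks the equilibrium. We give a formula for this guarantee, valid for all such lower bounds. With $n$ bidders and large $L$, the worst-case loss against the first best is a factor $\Theta(\min\{n,\ln L/\ln\ln L\})$, whereas the ordinary first-price auction can lose a factor $L/2$. For revenue, suppose that the publisher knows $L$ and that match values are at most $L$ times a known lower bound on their expected maximum. The best guarantee is then, up to a constant, the expected average of the $\lceil\ln L\rceil$ highest match values.
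\end{abstract}

\section{Introduction}

A web publisher sells display impressions through two channels. Guaranteed contracts promise advertisers a share of an audience in advance, and a spot market auctions the remaining impressions one at a time. Impressions that look alike to the publisher need not look alike to her buyers. A retailer may recognize a visitor who has just been shopping, or one advertiser may be able to tell that a visitor is a robot. Such facts change the value of the impression to everyone, but only some advertisers learn them. We call these advertisers \emph{insiders}.

Ghosh, McAfee, Papineni and Vassilvitskii \cite{GMPV} observed that a constant bid against insiders misses the good impressions. They proposed that the publisher bid at random for her contracts, so as to buy them a representative mix. Their analysis holds the spot bids fixed, and leaves the response of strategic bidders open.

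Once the spot bidders are modeled, the problem extends beyond the contracts. A spot bidder can be the best match for an impression and also the worst informed about it. He then suffers the same adverse selection as a contract, and may withdraw. Moreover, a high bid can come from a good match or from good news about quality, and only the first is a reason to prefer that bidder. How much welfare and revenue can a publisher secure in such a market, and with what auction?

{\bf The exchange as a randomizer.} In a first-price auction, private randomization does not solve the uninformed bidder's problem: whenever he bids enough to win the good impressions, he overpays for the bad ones. We let each bidder \emph{declare} his bid distribution, and have the exchange draw from it. The exchange then knows the whole bid landscape on each impression, and can discount the upper part of a bid. A small representative share becomes cheap, while it remains costly to crowd others out.

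\subsection{Our Contributions}

Bidder $i$ has value $CM_i$. The match values $M_i$ are independent, and bidder $i$ knows his own. The quality $C$ has mean one and satisfies $\E[\min\{C,L\}]\ge1/2$, both conditionally on the match values, where $L\ge e$. Bidders may have any further discrete signals, about quality and about one another. Payments depend only on the bidders' actions.

\emph{Welfare.} Let $T$ be the least $t\ge\max_i\E M_i$ such that
\begin{equation}\label{e:T}
\sum_i\E\big[M_i\,\ell(M_i/t)\big]\le t,\qquad\text{where}\quad \ell(x)=\min\Big\{1,\frac{(\ln x)_+}{\ln L}\Big\}.
\end{equation}
If the bid grid has enough range, every equilibrium of our auction has welfare at least $T/160$ (Theorem~\ref{t:lower}). The auction does not use $L$ or the distributions. Conversely, after \emph{raising} match values below $3T$ to $3T$, there is an information structure under which no equilibrium of any mechanism has welfare above $8T$ (Theorem~\ref{t:upper}). Thus one auction is max-min optimal up to a constant, simultaneously for all $L$ and all lower bounds on the match value distributions. The worst-case loss against the first best is $\Theta(\min\{n,\ln L/\ln\ln L\})$ for large $L$.

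\emph{Contracts.} If the contracts must receive a share $1-\sigma$ of the total quality, the best guarantee on spot welfare is $\Theta(\sigma T)$. It is attained by setting aside a uniformly random sample for them. In this worst-case sense, perfect representativeness costs only a constant factor.

\emph{Revenue.} Let $k=\lceil\ln L\rceil$, and let $A$ be $1/k$ times the expected sum of the $k$ highest match values. Suppose the publisher knows $L$ and a unit of money in which $M_i\le L$ and $\E\max_iM_i\ge1$. A second auction then earns at least $A/208$ in every equilibrium, and under some information structure no mechanism with voluntary participation earns more than $6A$ (Theorems~\ref{t:revlower} and~\ref{t:revupper}).

The constants are not optimized.

{\bf Organization.} Section~\ref{s:auction} gives the model and the auction, and proves a welfare bound that holds for arbitrary interdependent values. Section~\ref{s:welfare} determines the welfare guarantee, and Section~\ref{s:revenue} the revenue guarantee. The appendix shows that the hard markets can be chosen with bounded or log-normal quality.

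\subsubsection{Related Work}

Our bids are the independent randomized bids of \cite{GMPV}. The product model of values is that of Arnosti, Beck and Milgrom \cite{ABM}. Their modified second bid auction shields a contract from adverse selection, and attains at least $94.8\%$ of the first best for i.i.d.\ power-law match values. Their spot bidders know their own values, so that quality cancels in a ratio of bids. We drop this assumption. Abraham et al.\ \cite{AABG} show how unequal information can damage revenue in common value ad auctions.

Full efficiency is known to be generally impossible when a bidder has both private and common information \cite{DM,JM}. Approximations to welfare have relied on structure in how signals enter values: submodularity or self-bounding conditions \cite{SOS,EFGMM}, forms of single crossing \cite{Feldman}, or bounded heterogeneity together with no overbidding \cite{EFTZ}. We restrict only the distribution of values. The losses in our hard markets apply to all Bayesian mechanisms, not only to ex post truthful ones.

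Guarantees over all information structures were obtained for the first-price auction by Bergemann, Brooks and Morris \cite{BBM}. Du \cite{Du} and Brooks and Du \cite{BD21} design auctions with such revenue guarantees for pure common values. Later work gives general bounding programs \cite{BD24}, optimal auctions when only expected values and a bound are known \cite{BDF}, and large-market results for rationed market orders \cite{BDZ}. From this line of work we borrow three ideas: bounding all equilibria through local deviations (see also \cite{RS}), exponentially rising prices, and hard instances with independent, geometrically distributed signals. We know of no earlier tight guarantee, for welfare or for revenue, when bidders know their match values and information about quality is unrestricted.

\section{Declared bids}
\label{s:auction}

There is one impression and there are $n$ risk-neutral spot bidders. A \emph{market} is a joint distribution, commonly known to the bidders, of nonnegative values $v_i$ with finite means and signals $s_i$. Each signal takes countably many values. A \emph{mechanism} is any game that determines, from the bidders' actions alone, a probability $x_i$ of winning and a payment $t_i$ for each bidder, with $\sum_ix_i\le1$. Equilibrium means Bayes--Nash equilibrium, possibly mixed, with finite expected payments. Welfare is $W=\sum_i\E[v_ix_i]$ and revenue is $\Rev=\sum_i\E t_i$.

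Fix $L\ge e$ and write $I=\ln L$. In an \emph{$L$-market}, $v_i=CM_i$, the nonnegative match values $M=(M_1,\dots,M_n)$ are independent and not all identically zero, $s_i$ determines $M_i$, and
\begin{equation}\label{e:spread}
\E[C\mid M]=1,\qquad \E[\min\{C,L\}\mid M]\ge\tfrac12 .
\end{equation}
The leading case is a quality of mean one that is independent of $M$. It satisfies \eqref{e:spread} if $C\le L$, or if $C$ is log-normal and $\ln C$ has variance $2\ln L$. The first-best welfare is $\OPT=\E\max_iM_i$.

We first see why a randomized bid by the publisher is not enough.

\begin{proposition}\label{p:fpa}
There is an $L$-market in which the first-price auction, with any independent random bid by the publisher, has an equilibrium with $W\le 2\,\OPT/L$.
\end{proposition}
\begin{proof}
Let $C=L$ with probability $1/L$, and $C=0$ otherwise. Bidder 1 has $M_1=1$ and no information. Bidders 2 and 3 have match value $2/L$ and observe $C$. They bid $2$ when $C=L$ and abstain otherwise, which is optimal for each given the other. Bidder 1 abstains. A bid below $2$ would win him only worthless impressions. A bid of at least $2$ that beats the publisher with probability $h$ would bring expected value at most $h$, and cost at least $2h(1-1/L)\ge h$. So this is an equilibrium, with $W\le2/L$ and $\OPT=1$.
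\end{proof}

\subsection{The discount auction}

Fix a grid $0=p_0<p_1<\dots<p_K$ with $p_{j+1}\le2p_j$ for $j\ge1$. Each bidder declares a distribution function $H_i$ on the grid, where a bid of $0$ means abstention. The exchange draws the bids independently. The highest positive draw wins, with ties broken uniformly. Let
\[
F=\prod_jH_j,\qquad F_{-i}=\prod_{j\ne i}H_j
\]
be the bid landscapes with and without bidder $i$, and put
\[
\kappa(z)=(1-2z)_+,\qquad \psi(z)=\int_z^1\kappa(y)\,dy .
\]
Only the winner pays. If $i$ wins with draw $b$ and the highest other draw is $b'$ (zero if there is none), he pays
\begin{equation}\label{e:pay}
\int_0^{b'}\kappa(F_{-i}(p))\,dp+\int_{b'}^{b}\frac{\psi(F(p))-\psi(F_{-i}(p))}{F_{-i}(p)-F(p)}\,dp .
\end{equation}
The second integrand is the average of $\kappa$ on $[F(p),F_{-i}(p)]$. With $\kappa\equiv1$ we would have the first-price auction. With our $\kappa$, the winner never pays more than his draw, and pays nothing for the part of it above the median of the landscape. We call this the \emph{discount auction}.

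Given the declarations, let $z_i(p)$ be the probability that $i$ wins and some other draw exceeds $p$. The probability that $i$ alone exceeds $p$ is $F_{-i}(p)-F(p)$. Averaging \eqref{e:pay} over the draws therefore gives
\begin{equation}\label{e:exppay}
t_i=\int_0^{p_K}\big[\kappa(F_{-i})z_i+\psi(F)-\psi(F_{-i})\big]\,dp .
\end{equation}

\begin{proposition}\label{p:exist}
The discount auction has a pure equilibrium in every market.
\end{proposition}
\begin{proof}
By Glicksberg's fixed point theorem \cite{Glicksberg}, a game with finitely many players has an equilibrium if its strategy sets are compact convex subsets of locally convex Hausdorff spaces, and its payoffs are continuous and concave in own strategy. Here a strategy set is a countable product of simplices. Expected payoffs are continuous by dominated convergence. They are concave because $x_i$, $z_i$ and $F$ are linear in $H_i$, and $\psi$ is convex.
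\end{proof}

\subsection{Comparison with orders for shares}

We will see that winning more impressions costs a bidder at most $\kappa(F(p))$ per unit at price level $p$. The next lemma shows that the bidders together would save a constant fraction of this rate by bidding less often. Define
\[
d_i(p)=\kappa(F_{-i})\,z_i+\kappa(F)\,(F_{-i}-F),
\]
with all functions evaluated at $p$.

\begin{lemma}\label{l:save}
For all declarations and all $p\ge0$, we have $\sum_id_i(p)\ge\kappa(F(p))/4$.
\end{lemma}
\begin{proof}
Let $\rho=\sum_i(F_{-i}-F)$, the probability that exactly one draw exceeds $p$. Then $F_{-i}\le F+\rho$ and $\sum_iz_i=1-F-\rho$. The claim is immediate if $F\ge1/2$ or $\rho\ge1/4$, so suppose that neither holds.

If $F>0$, then $\rho=F\sum_i(1/H_i-1)\ge F\ln(1/F)$, and this exceeds $1/4$ for $F\in[1/4,1/2]$. Hence $F<1/4$. It follows that $\sum_iz_i\ge1/2$, and that $\kappa(F_{-i})\ge\kappa(F)-2\rho\ge(1-4\rho)\kappa(F)$. Therefore
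\[
\sum_id_i\ge\Big(\frac{1-4\rho}{2}+\rho\Big)\kappa(F)\ge\frac{\kappa(F)}4 . \qedhere
\]
\end{proof}

An \emph{order} for bidder $i$ is a share $y_i\in[0,1]$ and a positive grid price $b_i$, both functions of $s_i$. Orders are only a device of the analysis. Their total demand at price $p$ is $Y(p)=\sum_iy_i\one[b_i>p]$.

\begin{theorem}\label{t:compare}
In every market, for every equilibrium of the discount auction and every choice of orders,
\[
W\ \ge\ \frac18\sum_i\E\big[y_i\min\{v_i,b_i\}\big]-\frac14\,\E\int_0^{p_K}(Y(p)-1)_+\,dp .
\]
\end{theorem}
\begin{proof}
Let bidder $i$ replace his equilibrium declaration $H_i$ by $(1-\epsilon)H_i+\epsilon G_i$, where $G_i$ puts mass $y_i/4$ on $b_i$ and the rest on $0$. Condition on all signals and declarations, and let a dot denote the right derivative at $\epsilon=0$. Let $w_i$ be the probability that a draw of $b_i$ by bidder $i$ wins. Then $\dot x_i=y_iw_i/4-x_i$, and
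\[
\dot z_i=\frac{y_i}4(w_i-F_{-i})\one[p<b_i]-z_i,\qquad
\dot F=F_{-i}-F-\frac{y_i}4F_{-i}\one[p<b_i].
\]
For $p<b_i$ we have $F\le F_{-i}\le w_i$, and so $\kappa(F_{-i})\le\kappa(F)$. Differentiating \eqref{e:exppay} with $\psi'=-\kappa$ gives
\[
\dot t_i\le\frac{y_i}4\,w_ic_i-\int_0^{p_K}d_i\,dp,\qquad\text{where}\quad c_i=\int_0^{b_i}\kappa(F(p))\,dp .
\]
The deviation is not profitable, so $\E[v_i\dot x_i-\dot t_i]\le0$ by dominated convergence. That is,
\begin{equation}\label{e:foc}
\E[v_ix_i]\ge\E\Big[\frac{y_i}4\,w_i(v_i-c_i)\Big]+\E\int_0^{p_K}d_i\,dp .
\end{equation}

Put $\bar v_i=\min\{v_i,b_i\}$. We claim that $w_i(v_i-c_i)\ge\bar v_i/2-c_i$. This is clear if $w_i\ge1/2$. Otherwise, $F\le w_i$ below $b_i$ implies $c_i\ge(1-2w_i)b_i\ge(1-2w_i)\bar v_i$. Thus $w_iv_i\ge\bar v_i/2-c_i/2$, while $w_ic_i\le c_i/2$, and the claim follows.

Now sum \eqref{e:foc} over $i$ and apply Lemma~\ref{l:save}:
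\[
W\ge\frac18\sum_i\E[y_i\bar v_i]-\frac14\,\E\int_0^{p_K}\kappa(F(p))\,(Y(p)-1)\,dp .
\]
Since $0\le\kappa\le1$, the theorem follows.
\end{proof}

No assumption on the form of the values was used. For example, if values are at most $p_K$ and $\sum_iy_i\le1$ always, then $W\ge\frac18\sum_i\E[y_iv_i]$. So the spot auction obtains an eighth of the value of any non-overlapping guaranteed contracts that these bidders could have signed, even contracts targeted on their own signals.

\section{Welfare}
\label{s:welfare}

We now return to $L$-markets, where bidders with independent match values cannot coordinate their orders. Write $R(t)$ for the left side of \eqref{e:T}. It is continuous, non-increasing and tends to zero. Hence $T$ is well defined, $R(T)\le T$, and either $T=\max_i\E M_i$ or $R(T)=T$. Note that $T$ can only increase when match values are raised in the sense of first-order stochastic dominance.

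\subsection{The guarantee}

The idea is to let bidder $i$ order a share proportional to $\ell(M_i/T)$. These orders exceed the supply so rarely that the excess does little harm, even at prices $L$ times the match values.

\begin{theorem}\label{t:lower}
In an $L$-market with $p_1\le T$ and $LM_i\le p_K$ for all $i$, every equilibrium of the discount auction has $W\ge T/160$.
\end{theorem}
\begin{proof}
Whenever $b_i\ge LM_i$ we have $\min\{v_i,b_i\}\ge M_i\min\{C,L\}$, which by \eqref{e:spread} has conditional mean at least $M_i/2$ given $M$. If $T=\E M_i$ for some $i$, give that bidder the order $y_i=1$, $b_i=p_K$, and give all others share zero. Theorem~\ref{t:compare} yields $W\ge T/16$.

Otherwise $R(T)=T$. Put $a_i=\ell(M_i/T)$ and $y_i=a_i/6$, so that $\sum_i\E[y_iM_i]=T/6$. If $a_i>0$, then $M_i>p_1$, and we can choose a grid price $b_i\in[LM_i,2LM_i]$. The first term in Theorem~\ref{t:compare} is at least $T/96$.

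To bound the second term, use $e^x\le1+xe^x$, and note that $e^{Ia_j}\le M_j/T$ whenever $a_j>0$. This gives $\E e^{Ia_j}\le\exp(I\,\E[a_jM_j]/T)$. By independence, $\E\exp(I\sum_ja_j)\le e^I=L$, and so
\[
\Pr\Big[\sum_ja_j>5\Big]\le L^{-4}.
\]
If $Y(p)>1$, then $\sum_ja_j>6$, and hence $\sum_{j\ne i}a_j>5$ for every $i$. Therefore
\[
(Y(p)-1)_+\le\sum_iy_i\,\one[b_i>p]\,\one\Big[\sum_{j\ne i}a_j>5\Big].
\]
Integrating and using independence again,
\[
\E\int_0^{p_K}(Y(p)-1)_+\,dp\le L^{-4}\sum_i\E[y_ib_i]\le\frac{T}{3L^3}\le\frac T{60}.
\]
Thus $W\ge T/96-T/240=T/160$.
\end{proof}

The proof uses only $v_i\ge CM_i$. If match values are too large for the grid, it applies to the truncations $\min\{M_i,p_K/L\}$, whose $T$ converges to the original one as $p_K\to\infty$. Widening the grid never weakens the bound, so the publisher need not know $L$ or the scale of the values with any accuracy.

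\subsection{What no mechanism can improve}

We next surround every good match with impostors. An impostor is a poor match who has received good news about quality, and who therefore wants the impression more than the good match does. Impostors are rare, but they appear on the impressions that carry most of the value.

\begin{theorem}\label{t:upper}
Fix $L\ge e$ and any discrete distributions of independent match values $M_i$ with finite means, not all zero. There is an $L$-market with match values $\max\{M_i,3T\}$, and with quality independent of them, in which every equilibrium of every mechanism satisfies
\[
W\le8T\cdot\E\Big[C\sum_ix_i\Big].
\]
\end{theorem}
\begin{proof}
Put $f=3T$ and $q_i=\Pr[M_i\le f]$. By Markov's inequality $q_i\ge2/3$. For $m>f$, let $\mu_i(m)=\Pr[M_i=m]$ and $\lambda_i(m)=m\mu_i(m)/f$. Let $\pi_i=(1-q_i)/2$ and $\Lambda_i=\sum_{m>f}\lambda_i(m)$, so that $\pi_i\le\Lambda_i\le1/3$.

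\emph{The market.} Bidder $i$ observes his match value $\max\{M_i,f\}$ and a finite, possibly empty list $\xi_i$ of numbers above $f$. The lists are independent of one another and of the match values. For $\xi=(m_1,\dots,m_r)$, set
\[
\Pr[\xi_i=\xi]=(1-\pi_i)\prod_{j=1}^r\frac{\mu_i(m_j)}2,\qquad
\theta_i(\xi)=\frac{1-\Lambda_i}{1-\pi_i}\prod_{j=1}^r\frac{2m_j}f .
\]
The quality is $C=\prod_i\theta_i(\xi_i)$. Observe that
\[
\tilde P_i(\xi):=\Pr[\xi_i=\xi]\,\theta_i(\xi)=(1-\Lambda_i)\prod_{j=1}^r\lambda_i(m_j)
\]
is again a probability distribution on lists. Hence $\E C=1$.

Write $\tilde\E[\,\cdot\,]=\E[C\,\cdot\,]$ for the quality-weighted expectation. Under it, the lists are independent with laws $\tilde P_i$, and $m$ appears in list $i$ on average $\lambda_i(m)/(1-\Lambda_i)\le\frac32\lambda_i(m)$ times. Let $S$ be the sum of $\ln(2m/f)$ over all entries $m$ of all lists. Then $C\le e^S$, and since $2m/f\le m/T$,
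\begin{equation}\label{e:S}
\tilde\E\min\{1,S/I\}\le\frac32\sum_i\sum_{m>f}\lambda_i(m)\,\ell(m/T)\le\frac{3R(T)}{2f}\le\frac12 .
\end{equation}
So $\E[C\,\one[C>L]]\le1/2$, and \eqref{e:spread} holds.

\emph{Incentives.} Fix a mechanism and an equilibrium. For a type $(m,\xi)$ of bidder $i$, let
\[
X_i(m,\xi)=\E\Big[x_i\prod_{j\ne i}\theta_j\ \Big|\ (m,\xi)\Big].
\]
Types are independent. Hence a type $(m,\xi)$ that copies the strategy of another type $\tau$ obtains expected value $m\theta_i(\xi)X_i(\tau)$, and makes the expected payment of $\tau$. Adding the incentive constraints of two types shows that the type with strictly larger $m\theta_i(\xi)$ has weakly larger $X_i$.

Let $\xi m$ denote the list $\xi$ with $m$ appended. For $m>f$, the impostor $(f,\xi m)$ has $f\theta_i(\xi m)=2m\theta_i(\xi)$. Therefore $X_i(m,\xi)\le X_i(f,\xi m)$.

\emph{Counting.} Put $Z_i=\sum_\xi\tilde P_i(\xi)X_i(f,\xi)$, so that $q_iZ_i\le\E[Cx_i]$. The types of bidder $i$ with match value $f$ contribute $fq_iZ_i$ to welfare. The other types contribute
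\begin{equation}\label{e:count}
\sum_{m>f}\sum_\xi m\mu_i(m)\tilde P_i(\xi)X_i(m,\xi)
\le f\sum_{m>f}\sum_\xi\lambda_i(m)\tilde P_i(\xi)X_i(f,\xi m)\le fZ_i .
\end{equation}
The last step holds because $\lambda_i(m)\tilde P_i(\xi)=\tilde P_i(\xi m)$, and each nonempty list has the form $\xi m$ in exactly one way. In total, $\E[v_ix_i]\le f(1+1/q_i)\E[Cx_i]\le7.5\,T\,\E[Cx_i]$.
\end{proof}

The mechanism here may depend on the market, and need not respect participation or budget constraints. Some raising of the low match values is necessary. If they are all exactly zero and the high ones are all equal, a lottery at a tiny price is nearly efficient.

\subsection{Guaranteed contracts}

Suppose that the publisher has promised a share $1-\sigma$ of her impressions to contracts. Call an outcome \emph{fair} if it leaves them at least that share of the quality, that is, if $\E[C\sum_ix_i]\le\sigma$. She can always achieve this by tossing a coin, giving the impression to the contracts with probability $1-\sigma$, and running the discount auction otherwise. The contracts then receive a perfectly representative sample. Theorems~\ref{t:lower} and~\ref{t:upper} give the following.

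\begin{corollary}\label{c:maxmin}
Fix $\sigma\in(0,1]$, $L\ge e$, and discrete match value distributions with bounded support, not all concentrated at zero. Let the grid satisfy the conditions of Theorem~\ref{t:lower} for them. Consider all $L$-markets whose match values stochastically dominate these distributions.
\begin{enumerate}
\item In each of them, every equilibrium of the coin toss followed by the discount auction is fair and has $W\ge\sigma T/160$.
\item In one of them, every fair equilibrium of every mechanism has $W\le8\sigma T$.
\end{enumerate}
\end{corollary}

\subsection{Effect of varying $L$}

\begin{corollary}\label{c:ratio}
Let $r=\min\{n,\,I/\ln(eI)\}$. Under the conditions of Theorem~\ref{t:lower}, every equilibrium of the discount auction has $W=\Omega(\OPT/r)$. For all $n$ and $L\ge e$, there is an $L$-market in which every equilibrium of every mechanism has $W=O(\OPT/r)$.
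\end{corollary}
\begin{proof}
Clearly $\OPT\le nT$. For $0<u\le I$, any $M_i>e^uT$ has $\ell(M_i/T)\ge u/I$. Hence
\begin{equation}\label{e:opt}
\OPT\le e^uT+(I/u)R(T)\le(e^u+I/u)\,T .
\end{equation}
Taking $u=\frac12\ln(eI)$ proves the first claim.

For the second, let $M_i=1$ with probability $1/n$, and $M_i=0$ otherwise. Then $\OPT\ge1-1/e$, and raising match values only increases it. At $t=1/r\ge1/I$ we have $R(t)=\ell(1/t)\le(\ln I)/I\le t$, so $T\le1/r$. Now apply Theorem~\ref{t:upper}.
\end{proof}

For a smoother example, take i.i.d.\ power-law match values, with $\Pr[M_i>x]=\Theta(x^{-\alpha})$ for $x\ge1$ and a fixed $\alpha>1$. Then $\OPT=\Theta(n^{1/\alpha})$, and $R(t)=\Theta(nt^{1-\alpha}/I)$ for $t\ge1$. It follows that
\[
T/\OPT=\Theta\big(\min\{n,\ln L\}^{-1/\alpha}\big).
\]
Thus the constant efficiency that is available for power laws when bidders know their values \cite{ABM} cannot be guaranteed once they do not.

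\section{Revenue}
\label{s:revenue}

The discount can be large, and we make no claim about the revenue of the discount auction. For revenue we use a second auction, which requires knowledge of $L$ and of the rough scale of the match values. Let $k=\lceil I\rceil$. Let $A(M)$ be $1/k$ times the sum of the $k$ highest match values (all of them if $n<k$), and let $A=\E A(M)$.

\subsection{The ticket auction}

The impression is divided into $N=14k$ lottery tickets. Each bidder orders a quantity $u_i\in[0,N]$. With $U=\sum_iu_i$, the price, allocation and payments are
\[
P=L^2e^{\min\{U,N\}-N},\qquad x_i=\frac{u_i}{\max\{U,N\}},\qquad t_i=\frac{P\sinh u_i}{N}.
\]
The price rises exponentially in the total order. Equivalently, the supply curve is that of a publisher who bids log-uniformly at random. The factor $\sinh u_i$ is a surcharge on large orders. A bidder can pay nothing by ordering nothing, but otherwise his payment may exceed his realized value. Payoffs are continuous in the orders, so a mixed equilibrium exists by the theorem quoted in Proposition~\ref{p:exist}.

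\begin{theorem}\label{t:revlower}
In an $L$-market with $M_i\le L$ for all $i$ and $\E\max_iM_i\ge1$, every equilibrium of the ticket auction has $\Rev\ge A/208$.
\end{theorem}
\begin{proof}
Consider a small increase in an order $u_i<N$. The right derivative of $x_i$ is at least $\one[U<N]/N$, and that of $t_i$ is at most $Pe^{u_i}/N$. In equilibrium, therefore,
\[
\E\big[v_i\one[U<N]\ \big|\ s_i,u_i\big]\le\E\big[Pe^{u_i}\ \big|\ s_i,u_i\big].
\]
This also holds when $u_i=N$, as the left side is then zero. If $U\ge N$, then $P=L^2\ge LM_i$. So we always have $M_i\min\{C,L\}\le v_i\one[U<N]+P$. Using \eqref{e:spread} and $e^u\le1+2\sinh u$, we obtain
\begin{equation}\label{e:cover}
M_i/4\le\E[P+Nt_i\mid M_i].
\end{equation}

Let $y_i$ be the conditional probability, given $M_i$, that $i$ is among the $k$ highest match values, with ties broken by index. Let $Y=\sum_iy_i$. The $y_i$ are independent, $\E Y\le k$, and $\sum_i\E[y_iM_i]=kA$. Multiplying \eqref{e:cover} by $y_i$ and summing gives
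\[
\frac{kA}4\le\E[PY]+N\Rev\le6k\,\E P+L^2\,\E(Y-6k)_++14k\Rev .
\]

We bound the first two terms on the right. Since $\E e^Y\le e^{(e-1)k}$, $x_+\le e^{x-1}$ and $L^2\le e^{2k}$,
\[
L^2\,\E(Y-6k)_+\le e^{-(5-e)k-1}\le1/16 .
\]
Next, $\sum_it_i\ge PU/N$. If $U\ge N/2$ this gives $P\le2\sum_it_i$, and otherwise $P\le L^2e^{-7k}\le e^{-5k}$. Hence $6k\,\E P\le12k\Rev+1/16$.

Altogether $kA/4\le26k\Rev+1/8$. The theorem follows because $kA\ge\E\max_iM_i\ge1$.
\end{proof}

\subsection{What no mechanism can improve}

Here the hard market spreads the information about quality among the best matches, giving each enough of it to earn a large information rent. The match values need not be altered.

\begin{theorem}\label{t:revupper}
For any $L\ge e$ and any discrete distributions of independent match values with finite means, not all zero, there is an $L$-market with these match values in which $\Rev\le6A$ in every equilibrium of every mechanism that lets bidders opt out at no cost.
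\end{theorem}
\begin{proof}
Make $M$ public, and condition on it throughout. Put $a=6A(M)$. Let $\gamma_i=a/M_i$ if $M_i>a$, and $\gamma_i=1$ otherwise. Bidder $i$ privately observes an independent integer $g_i\ge0$ with
\[
\Pr[g_i=g]=(1-\pi_i)\pi_i^g,\qquad \pi_i=\frac{1-\gamma_i}{2-\gamma_i}.
\]
Let $\theta_i=\gamma_i2^{g_i}$, which has mean one, and let $C=\prod_i\theta_i$.

Under the quality-weighted distribution, $g_i$ is geometric with ratio $2\pi_i$, and so has mean $2(M_i/a-1)_+$. (If $a=0$, all $g_i$ are zero.) Only the $k$ highest match values can exceed $a$, so these means sum to at most $k/3$. With $S=(\ln2)\sum_ig_i$ we have $C\le e^S$ and, as $k\le2I$,
\begin{equation}\label{e:S2}
\tilde\E[S/I]\le\tfrac23\ln2<\tfrac12 .
\end{equation}
Thus \eqref{e:spread} holds.

The rest is Myerson's argument \cite{Myerson}. Let $V_g$ be the expected value received by type $g$ of bidder $i$, and let $J_g\ge0$ be his expected utility. Type $g+1$ values every outcome twice as much as type $g$ and can copy him, so $J_{g+1}\ge J_g+V_g$. Since $\Pr[g_i>g]=(1-\gamma_i)\Pr[g_i=g]$, the expected utility of bidder $i$ is at least
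\[
\sum_g\Pr[g_i>g]\,V_g=(1-\gamma_i)\,\E[v_ix_i].
\]
His expected payment is therefore at most $\gamma_iM_i\E[Cx_i]\le a\,\E[Cx_i]$. Sum over $i$ and average over $M$.
\end{proof}

With contracts, the coin toss gives revenue at least $\sigma A/208$, which is optimal up to a constant when $\sigma$ is bounded away from zero. Running each of our two auctions on a random half of the spot impressions secures half of both guarantees at once.

\section{Conclusion}

Randomized bidding was introduced to protect guaranteed contracts from insiders. If the exchange accepts randomized bids from everyone and prices them against the resulting landscape, the same device protects the spot bidders too. In the product model, its worst-case welfare is within a constant of what any mechanism can guarantee.

Several questions remain open. We do not know the exact constants, or the guarantee for a quality distribution that is spread over many scales and so is poorly described by a single $L$. Our revenue bound needs a known range, and we have not determined its dependence on $\sigma$ as $\sigma\to0$. We have also not considered correlated match values, budgets, collusion or false-name bids.

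\begin{thebibliography}{99}\small
\bibitem{AABG} I.~Abraham, S.~Athey, M.~Babaioff and M.~Grubb. Peaches, lemons, and cookies: Designing auction markets with dispersed information. \emph{Games and Economic Behavior} 124, 2020.
\bibitem{ABM} N.~Arnosti, M.~Beck and P.~Milgrom. Adverse selection and auction design for internet display advertising. \emph{American Economic Review} 106(10), 2016.
\bibitem{BBM} D.~Bergemann, B.~Brooks and S.~Morris. First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85(1), 2017.
\bibitem{BD21} B.~Brooks and S.~Du. Optimal auction design with common values: An informationally robust approach. \emph{Econometrica} 89(3), 2021.
\bibitem{BD24} B.~Brooks and S.~Du. On the structure of informationally robust optimal mechanisms. \emph{Econometrica} 92(5), 2024.
\bibitem{BDF} B.~Brooks, S.~Du and J.~Feffer. Compound proportional auctions. Working paper, 2025.
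\bibitem{BDZ} B.~Brooks, S.~Du and L.~Zhang. An informationally-robust market model of perfect competition. BFI Working Paper 2025-16, 2025.
\bibitem{DM} P.~Dasgupta and E.~Maskin. Efficient auctions. \emph{Quarterly Journal of Economics} 115(2), 2000.
\bibitem{Du} S.~Du. Robust mechanisms under common valuation. \emph{Econometrica} 86(5), 2018.
\bibitem{SOS} A.~Eden, M.~Feldman, A.~Fiat, K.~Goldner and A.~Karlin. Combinatorial auctions with interdependent valuations: SOS to the rescue. \emph{EC}, 2019.
\bibitem{EFGMM} A.~Eden, M.~Feldman, K.~Goldner, S.~Mauras and D.~Mohan. Constant approximation for private interdependent valuations. arXiv:2310.00958, 2023.
\bibitem{EFTZ} A.~Eden, M.~Feldman, I.~Talgam-Cohen and O.~Zviran. Price of anarchy of simple auctions with interdependent values. arXiv:2011.00498, 2020.
\bibitem{Feldman} M.~Feldman. (Almost) tight welfare guarantees for auctions with interdependent values. arXiv:2612.01633, 2026.
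\bibitem{GMPV} A.~Ghosh, P.~McAfee, K.~Papineni and S.~Vassilvitskii. Bidding for representative allocations for display advertising. arXiv:0910.0880, 2009.
\bibitem{Glicksberg} I.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS} 3, 1952.
\bibitem{JM} P.~Jehiel and B.~Moldovanu. Efficient design with interdependent valuations. \emph{Econometrica} 69(5), 2001.
\bibitem{Myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 1981.
\bibitem{RS} T.~Roughgarden and F.~Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. \emph{Journal of Economic Theory} 156, 2015.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Bounded and log-normal quality}

In Theorems~\ref{t:upper} and~\ref{t:revupper} the quality is unbounded, and in the latter it is only mean-independent of $M$. Neither feature is essential.

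\begin{proposition}\label{p:given}
Let $C$ have a prescribed law with mean one. Let $B$ be an event determined by $C$, with $\Pr[B]=1/L$ and $c:=\E[C\mid B^c]\le1$. The markets of Theorems~\ref{t:upper} and~\ref{t:revupper} can be modified so that quality has this law and is independent of the match values, with the respective bounds replaced by
\[
W\le16T+2c\,\OPT,\qquad \Rev\le12A+c\,\OPT .
\]
Here $T$, $A$ and $\OPT$ refer to the original match values.
\end{proposition}
\begin{proof}
Keep the signals of either construction, and now write $D$ for $\prod_i\theta_i$. Put $h(S)=(1-S/I)_+$ and $\eta=\E[Dh(S)\mid M]$. By \eqref{e:S} or \eqref{e:S2}, $\eta\ge1/2$. Also $Dh(S)\le e^Sh(S)\le L/e$. We may therefore let $B$ occur with probability $Dh(S)/(\eta L)$ given the signals, and then draw $C$ from its prescribed law conditional on $B$ or on $B^c$. Then $C$ has the prescribed law and is independent of $M$, and
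\[
\E[C\mid\text{signals}]=c+(1-c)Dh(S)/\eta .
\]
For $u\ge0$, the quantity $\Delta_u=2h(S+u)-h(S)$ satisfies
\begin{equation}\label{e:Delta}
h(S)-2\min\{1,u/I\}\le\Delta_u\le1 .
\end{equation}

\emph{Welfare.} Consider the types $(m,\xi)$ and $(f,\xi m)$ of bidder $i$, where $m>f$. Let $v,v'$ be their expected values, and $x,x'$ their winning probabilities, as functions of the others' types. Evaluate $D$ and $S$ at $\xi_i=\xi$, and let $u=\ln(2m/f)$. Then
\[
v'-v=(1-c)\,mD\Delta_u/\eta-c\,(m-f).
\]
The two incentive constraints give $\E[(v'-v)(x'-x)]\ge0$, where the expectation is over the others' types. Hence
\[
(1-c)\frac m\eta\,\E[D\Delta_ux]\le(1-c)\frac m\eta\,\E[D\Delta_ux']+cm\,\E x .
\]
By \eqref{e:Delta}, $\eta\ge1/2$ and $\min\{1,u/I\}\le\ell(m/T)$, it follows that
\[
\E[vx]\le2cm\,\E x+2m\,\E[Dx']+4m\,\ell(m/T)\,\E D .
\]
Sum over all bidders and all types with $m>f$, weighted by their probabilities. The first terms total at most $2c\,\OPT$. By the counting in \eqref{e:count}, the second terms total at most $2f\sum_iZ_i\le3f=9T$. The third terms total at most $4R(T)\le4T$. Types with match value $f$ add at most $f=3T$.

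\emph{Revenue.} Condition on $M$. Raising $g_i$ by one changes the expected value of bidder $i$ by $(1-c)M_iD\Delta_{\ln2}/\eta$. As in Theorem~\ref{t:revupper}, his expected utility is at least $1-\gamma_i$ times the expectation of $x_i$ times this change. By \eqref{e:Delta}, his expected payment is thus at most
\[
\E\Big[x_i\Big(cM_i+\frac{M_iD}{\eta}\Big(\gamma_ih(S)+\frac{2\ln2}{I}\Big)\Big)\Big].
\]
The sum over $i$ is at most $a+(c+4\ln2/I)\max_iM_i$. Average over $M$, and use $\OPT\le kA\le2IA$.
\end{proof}

For $C\in\{0,L\}$, take $B=\{C=L\}$. Then $c=0$, and the bounds are $16T$ and $12A$.

For log-normal quality, let $C=e^{\tau G-\tau^2/2}$ with $G$ standard normal and $\tau^2\ge8$. This satisfies \eqref{e:spread} with $L=e^{\tau^2/2}$. Apply the proposition with $B=\{G>\tau/2\}$ and with $L'=1/\Pr[B]\ge L^{1/4}$ in place of $L$. Here $c=1/(L'-1)$. By \eqref{e:opt} with $u=1$, and by $\OPT\le kA$, both applied at $L'$, the term $c\,\OPT$ is absorbed in the constants. Finally, $T$ and $A$ are non-increasing in $L$, and by their definitions each grows by a factor of at most $4$ when $L$ is replaced by $L^{1/4}$. So the bounds $W=O(T)$ and $\Rev=O(A)$ hold for log-normal quality as well.

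\end{document}
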